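# Private Information Retrieval with Private Coded Side Information: Linear versus Nonlinear Multi-Server Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Private Information Retrieval with Private Coded Side Information (PIR-PCSI) from $N\ge2$ non-colluding servers, each storing the same $K$ messages. A user holds one random linear combination of $M$ messages, $2\le M<K$. The user wants one of these $M$ messages, and must hide both the demand and the support of the combination. With $t=K-M$, Kazemi, Karimi, Heidarzadeh, and Sprintson achieved the rate $R_0=(1+1/N+\dots+1/N^{t})^{-1}$ and left its optimality open.

We examine this question for two classes of protocols. For protocols that are linear over the coefficient field, with any field size and message length, we show that the best rate tends to $R_0$ as $M\to\infty$ with $t$ fixed. It equals $R_0$ when $t=1$ and $K\ge5$. For general protocols, we show that $R_0$ is never the capacity: a nonlinear protocol over large prime fields exceeds it by a margin that depends only on $N$ and $t$. Hence linear protocols cannot approach the capacity once $M$ is large enough in terms of $N$ and $t$. For $N=2$, $M=K-1$, and $K\ge5$, the capacity is exactly $3/4$, while the linear capacity is exactly $2/3$.

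## I. Introduction

In Private Information Retrieval (PIR), a user downloads one of $K$ messages from $N$ replicated servers, and no single server may learn which one [1], [2]. Side information can lower the download cost, even when the identities of the messages that form it must also be hidden [3], [4]. In the PIR-PCSI problem, introduced by Heidarzadeh, Kazemi, and Sprintson [5], the side information is one random linear combination of $M$ messages. The problem is called PIR-PCSI–I when the demand lies outside the support of this combination, and PIR-PCSI–II when it lies inside.

The single-server PIR-PCSI–II problem is well understood. Its scalar-linear capacity is $(K-M+1)^{-1}$ [5], and no protocol does better when $M>(K+1)/2$ [6]. Lu and Jafar [7] showed that the capacity, maximized over fields, is $\max\{2/K,(K-M+1)^{-1}\}$. In particular, linear protocols are optimal for one server when $M$ is large.

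Kazemi et al. [8] considered several servers. They determined the capacity of PIR-PCSI–I. For PIR-PCSI–II, they combined a Generalized Reed–Solomon (GRS) code with the Private Computation (PC) scheme of Sun and Jafar [9]. This gives a linear protocol of rate
$$R_0\triangleq\Big(1+\frac1N+\dots+\frac1{N^{K-M}}\Big)^{-1}$$
for field size $q\ge K$ [8, Theorem 2]. They gave no converse for this case and left the tightness of the bound open.

In this work, we ask how far $R_0$ can be improved when $N$ is fixed and $M$ may be arbitrarily large. The answer depends on whether the servers' answers are linear. Nonlinear PIR codes were known to help when storage cost is also counted [10], [11]. Here they improve the download rate itself.

### A. Main Contributions

First, we prove that the linear capacity converges to $R_0$ as $M\to\infty$ with $K-M$ fixed. A separate argument gives exact equality when $M=K-1$ and $K\ge5$.

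The difficulty is that the coefficients of the side information are not private. Different servers may associate different coefficients with the same candidate support. The recursion of [2] therefore has no common linear combination to condition on. We run that recursion instead on the ranks of the answers along *generic* subspaces. We then show that, for most supports, orthogonality to the side information barely lowers these ranks, whatever the coefficients are. This step combines the zero-pattern argument of Rónyai, Babai, and Ganapathy [12] with a count of multiplicities in the spirit of [13].

Second, for all $N\ge2$ and $2\le M<K$, we construct a nonlinear protocol over large prime fields whose rate exceeds $R_0$. It starts from the GRS construction of [5], [8] and the PC scheme of [9], which we write with exterior products. The servers receive GRS codes that differ in the demand coordinate, and they return only the leading digits of their linear combinations. The use of a scalar coefficient to mix the parts of a field symbol is due to Lu and Jafar [7], who work over a subfield. Recovering a residue from the leading digits of its multiples is the hidden number problem of Boneh and Venkatesan [14]. A matching converse shows that our rate is optimal for $N=2$, $M=K-1$, and $K\ge4$.

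## II. Problem Formulation

We use Model II of [8]. Let $[i]\triangleq\{1,\dots,i\}$, and let $e_k$ be the $k$-th unit column vector. Throughout, $N\ge2$, $2\le M<K$, and $t\triangleq K-M$.

Each server stores independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^m$, which form the columns of an $m\times K$ matrix $X$. Each message has entropy $L\triangleq m\log_2q$. The *side information index set* $S$ is a uniform $M$-subset of $[K]$, and $T\triangleq[K]\setminus S$. The *demand index* $W$ is uniform in $S$. The coefficient vector $c\in\mathbb F_q^K$ is uniform among the vectors with support $S$. The triple $(W,S,c)$ is independent of $X$. The user knows this triple and the *side information* $Y\triangleq Xc$.

The user draws queries $Q=(Q_1,\dots,Q_N)$ from finite alphabets, as a stochastic function of $(W,S,c,Y)$. Server $n$ returns a function $A_n$ of $(Q_n,X)$. With $A=(A_1,\dots,A_N)$, a protocol must satisfy two conditions:

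- *Recoverability:* $H(X_W\mid A,Q,W,S,c,Y)=0$.
- *$(W,S)$-privacy:* $I(W,S;Q_n,A_n,X)=0$ for all $n\in[N]$.

The *rate* is $L/H(A)$. Our converses bound the smaller download measure
$$H^*\triangleq H(A\mid Q,W,S,c,Y)\le H(A).$$

A protocol is *linear* if $A_n=G_n(X)$ for an $\mathbb F_q$-linear map $G_n$ determined by $Q_n$. The length of an answer may depend on the query, and the decoder is unrestricted.

The *capacity* $C$ is the supremum of the rates over all primes $q$, all $m$, and all protocols. The *linear capacity* $C_{\rm lin}$ is the same supremum over linear protocols. Thus $R_0\le C_{\rm lin}\le C$. Our converses hold over every finite field, so all results remain valid if prime powers $q$ are admitted.

## III. Main Results

Theorems 1 and 2 concern linear protocols and are proved in Section IV. Theorems 3 and 4 concern general protocols and are proved in Section V.

**Theorem 1.** *Let $M\ge t^t$ and $\eta\triangleq(1-1/K)(1-tM^{-1/t})$. Then*
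$$R_0\le C_{\rm lin}\le\Big(1+\frac\eta N+\dots+\frac{\eta^t}{N^t}\Big)^{-1}.$$
*In particular, for fixed $t$, $C_{\rm lin}-R_0\to0$ as $M\to\infty$, uniformly in $N$.*

In this limit, neither long messages nor large fields let a linear protocol improve on [8]. When only one message lies outside $S$, no limit is needed.

**Theorem 2.** *If $M=K-1$ and $K\ge5$, then $C_{\rm lin}=R_0=N/(N+1)$.*

Some lower bound on $K$ is necessary here. For $K=3$ and $M=2$, split each $X_k$ into halves $X_k',X_k''$ and form $X_k'+a_kX_k''$ with distinct scalars $a_k$. The two such combinations indexed by $S$, together with $Y$, determine $X_W$ (compare [7]). The linear scheme of [15, Theorem 1] privately retrieves two of three messages at rate $(1+1/(2N))^{-1}$, which exceeds $R_0$.

For the next result, write $R_0=1-\frac1N+\frac1{NB_0}$, where $B_0\triangleq1+N+\dots+N^t$.

**Theorem 3.** *For all $N\ge2$ and $2\le M<K$, let $g\triangleq\lceil N/(t+1)\rceil$ and $B\triangleq B_0-(N-g)(N-1)^{t-1}$. Then*
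$$C\ge1-\frac1N+\frac1{NB}>R_0 .$$
*This lower bound is approached with zero error and perfect privacy as the prime $q$ grows.*

For fixed $t$, the ratio $B_0/B$ tends to $t+1$ as $N\to\infty$. More importantly, $B$ depends only on $N$ and $t$. Theorems 1 and 3 therefore show that $C_{\rm lin}<C$ for every $N\ge2$, every $t\ge1$, and all sufficiently large $M$.

**Theorem 4.** *If $M=K-1$ and $K\ge4$, then $C\le1-1/(2N)$. If moreover $N=2$, then $C=3/4$.*

## IV. The Linear PIR-PCSI–II Problem

Fix a linear protocol and a realization of $(Q,W,S,c,Y)$ of positive probability. Let $G=(G_1,\dots,G_N)$ be the joint answer map. Given the realization, $X$ is uniform on a coset of $\{X:Xc=0\}$. Hence $H^*/\log_2q$ is the expected rank of $G$ on this subspace, and recoverability gives
$$Xc=0\ \text{ and }\ G(X)=0\quad\Longrightarrow\quad X_W=0.\tag{1}$$

### A. Proof of Theorem 1

Let $\mathbb F$ be the algebraic closure of $\mathbb F_q$. Ranks, and the implication (1), are unchanged when scalars are extended to $\mathbb F$.

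For a linear map $\Phi$ on $m\times K$ matrices and $\Omega\in\mathbb F^{d\times K}$, let $\Phi[\Omega]$ be the map $Z\mapsto\Phi(Z\Omega)$ on $\mathbb F^{m\times d}$. The entries of its matrix are linear in $\Omega$. Define
$$\rho_d(\Phi)\triangleq\max_\Omega\ \operatorname{rank}\Phi[\Omega],\qquad
\rho_d(\Phi;W,S)\triangleq\min_{c}\ \max_{\Omega:\ \Omega c=\Omega e_W=0}\operatorname{rank}\Phi[\Omega],$$
where $c$ ranges over the vectors in $\mathbb F_q^K$ with support $S$. Both quantities are $0$ for $d=0$.

We first show that these two ranks are close on average. A polynomial *vanishes to order $\nu$* at a point if its expansion about that point has no term of degree below $\nu$.

**Lemma 1.** *Let $1\le d\le t$, and let $I$ be a set of $K-1$ indices. For each $t$-subset $T\subset I$, let $y_T\in\mathbb F^I$ be zero exactly on $T$. Let $F$ be a nonzero polynomial of degree at most $D$ in the entries of $\Omega\in\mathbb F^{d\times I}$. Suppose that $F$ vanishes to order $\nu_T$ at every $\Omega$ with $\Omega y_T=0$. Then the average of $\nu_T$ over $T$ is at most $dM^{-1/d}D$.*

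*Proof:* Choose a row vector $w$ with $wy_T\ne0$ for all $T$, and rescale the $y_T$ so that $wy_T=1$. For a matrix $\Omega_0$ and a vector $\xi\in\mathbb F^d$, define points $x_T\triangleq\Omega_0y_T\in\mathbb F^d$ and polynomials in $x\in\mathbb F^d$ by
$$f(x)\triangleq F(\Omega_0-xw),\qquad f_k(x)\triangleq F(\Omega_0-xw+\xi e_k^{\top})\quad(k\in I).$$
We have $(\Omega_0-x_Tw)y_T=0$. Hence $f$, and every $f_k$ with $k\in T$, vanishes to order $\nu_T$ at $x_T$.

For $k\notin T$, the linear map $(\Omega_0,\xi)\mapsto\Omega_0-\Omega_0y_Tw+\xi e_k^\top$ is onto. Indeed, any $\Omega$ is obtained from $\xi=\Omega y_T/(y_T)_k$ and $\Omega_0=\Omega-\xi e_k^\top$. So $f_k(x_T)$ is a nonzero polynomial in $(\Omega_0,\xi)$, as is $f(0)$. Since $\mathbb F$ is infinite, we can fix $(\Omega_0,\xi)$ such that $f\neq0$ and $f_k(x_T)\ne0$ whenever $k\notin T$.

Let $P_T\triangleq\prod_{k\in I\setminus T}f_k$. It has degree at most $(M-1)D$ and is nonzero at $x_T$. For $T'\ne T$, it vanishes to order $\nu_{T'}$ at $x_{T'}$, because $T'\setminus T$ is nonempty.

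Consider the linear map that sends a polynomial of degree at most $MD$ to the list, over all $T$, of its terms of degree below $\nu_T$ about $x_T$. Note that $\nu_T\le D$. Multiplying $P_T$ by a polynomial of degree below $\nu_T$ produces any prescribed terms at $x_T$ and none at the other points. So the map is onto. Its kernel contains $fh$ for every $h$ of degree at most $(M-1)D$. Comparing dimensions,
$$\sum_T\binom{\nu_T+d-1}{d}\le\binom{MD+d}{d}-\binom{(M-1)D+d}{d}.$$
Apply this to $F^s$, with $sD$ and $s\nu_T$ in place of $D$ and $\nu_T$, and let $s\to\infty$. We obtain
$$\sum_T\nu_T^d\le\big(M^d-(M-1)^d\big)D^d\le dM^{d-1}D^d .$$
There are $\binom{M-1+t}{t}\ge\binom{M-1+d}{d}\ge M^d/d!$ sets $T$, and $d\cdot d!\le d^d$. So the average of $\nu_T^d$ is at most $(dD)^d/M$. Jensen's inequality completes the proof. ∎

**Lemma 2.** *Let $M\ge t^t$ and $0\le d\le t$. For every $\Phi$, the average of $\rho_d(\Phi;W,S)$ over all pairs $(W,S)$ with $W\in S$ is at least $\eta\,\rho_d(\Phi)$.*

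*Proof:* Assume $d\ge1$. If $\Phi[\Omega]$ has rank at most $r\le D$ at a point, then each of its $D\times D$ minors vanishes to order $D-r$ there. This is because constant row operations make $D-r$ rows of the submatrix vanish at that point.

Let $D=\rho_d(\Phi)$, and let $D_W$ be the largest rank of $\Phi[\Omega]$ subject to $\Omega e_W=0$. Take a $D\times D$ minor that is not identically zero. It vanishes to order $D-D_W$ wherever column $W$ of $\Omega$ is zero. So each of its monomials has degree at least $D-D_W$ in the entries of that column. Summing over the columns gives $\sum_W(D-D_W)\le D$. The average of $D_W$ is therefore at least $(1-1/K)D$.

Now fix $W$, set column $W$ to zero, and let $F$ be a $D_W\times D_W$ minor that is not identically zero. For each $t$-subset $T$ of $I=[K]\setminus\{W\}$, put $S=[K]\setminus T$. Let $y_T$ be a minimizing $c$ in the definition of $\rho_d(\Phi;W,S)$, with entry $W$ deleted. Lemma 1 applies with $\nu_T=D_W-\rho_d(\Phi;W,S)$. Since $dM^{-1/d}\le tM^{-1/t}\le1$, the average of $\rho_d(\Phi;W,S)$ over $S\ni W$ is at least $(1-tM^{-1/t})D_W$. Averaging over $W$ proves the lemma. ∎

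**Lemma 3.** *For every realization of positive probability, every $n\in[N]$, and every $d\ge0$, there is $\Omega\in\mathbb F^{(d+1)\times K}$ such that $\Omega c=0$ and*
$$\operatorname{rank}G[\Omega]\ge m+\rho_d(G_n;W,S).$$

*Proof:* Choose $\Omega'\in\mathbb F^{d\times K}$ with $\Omega'c=\Omega'e_W=0$ and $\operatorname{rank}G_n[\Omega']\ge\rho_d(G_n;W,S)$. As $M\ge2$, there is a row vector $\omega$ with $\omega c=0$ and $\omega e_W=1$. Append it to $\Omega'$ to obtain $\Omega$.

For $Z\in\mathbb F^{m\times d}$ and $z\in\mathbb F^m$, the matrix $X=Z\Omega'+z\omega$ has $Xc=0$ and $X_W=z$. By (1), every $(Z,z)$ in the kernel of $G[\Omega]$ has $z=0$. Thus
$$\operatorname{rank}G[\Omega]=m+\operatorname{rank}G[\Omega']\ge m+\operatorname{rank}G_n[\Omega'].\qquad∎$$

To finish the proof of Theorem 1, let $r_d\triangleq\sum_n\mathbb E\,\rho_d(G_n)$, so that $r_0=0$. By privacy, $G_n$ is independent of $(W,S)$. Lemma 2 then gives
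$$\frac1N\sum_n\mathbb E\,\rho_d(G_n;W,S)\ge\frac\eta N\,r_d\qquad(0\le d\le t).$$
The rank in Lemma 3 is at most $\sum_{n'}\rho_{d+1}(G_{n'})$. It is also at most the rank of $G$ on $\{X:Xc=0\}$. Taking expectations and averaging over $n$, we get
$$r_{d+1}\ge m+\frac\eta Nr_d\quad(0\le d<t),\qquad\frac{H^*}{\log_2q}\ge m+\frac\eta Nr_t .$$
Hence $H^*\ge L\sum_{i=0}^t(\eta/N)^i$, which is the upper bound. The lower bound is [8, Theorem 2]. ∎

### B. Proof of Theorem 2

Let $U=\mathbb F_q^m$, and identify $v\otimes s\in\mathbb F_q^K\otimes U$ with the functional $X\mapsto s^\top Xv$. Let $\mathcal A_n\subset\mathbb F_q^K\otimes U$ be the span of the coordinates of $G_n$, and let $\mathcal A=\sum_n\mathcal A_n$. Then (1) reads
$$e_W\otimes U\subset\mathcal A+c\otimes U.\tag{2}$$
Let $b$ be the dimension of the image of $\mathcal A$ modulo $\langle c,e_W\rangle\otimes U$. By (2), the image of $\mathcal A$ modulo $c\otimes U$ has dimension $m+b$. Therefore
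$$H^*=(m+\mathbb E\,b)\log_2q,\qquad m+b\le\sum_n\dim\mathcal A_n.\tag{3}$$

For $i\ne j$, let $b_n(i,j)$ be the least dimension of the image of $\mathcal A_n$ modulo $\langle c',e_i\rangle\otimes U$, over all $c'$ with support $[K]\setminus\{j\}$. This is a function of $Q_n$. When $W=i$ and $T=\{j\}$, we have $b\ge b_n(i,j)$ for every $n$.

Consider a realization with $W=3$ and $T=\{5\}$. For $i=1,2$, let $c_n^i$ attain $b_n(i,i+2)$, and put
$$\mathcal B_n^i\triangleq\mathcal A_n\cap(\langle c_n^i,e_i\rangle\otimes U),\qquad\text{so that}\qquad\dim\mathcal B_n^i=\dim\mathcal A_n-b_n(i,i+2).$$
Coordinates 3 and 4 show that $e_1,e_2,c_n^1,c_n^2$ are linearly independent. So $\mathcal B_n^1\cap\mathcal B_n^2=\{0\}$.

Let $U'\subset U$ be the image of $\mathcal A$ under the map $v\otimes s\mapsto v_5s$. This map is zero on $\langle c,e_3\rangle\otimes U$, so $\dim U'\le b$. If $c_n^i\otimes s+e_i\otimes s'$ lies in $\mathcal B_n^i$, then $s\in U'$, because the fifth entry of $c_n^i$ is nonzero. Hence every $\mathcal B_n^i$ lies in
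$$\mathcal N\triangleq\mathbb F_q^K\otimes U'+\langle e_1,e_2,c\rangle\otimes U .$$
Modulo $\mathcal N$, the image of $\mathcal A_n$ thus has dimension at most $b_n(1,3)+b_n(2,4)-\dim\mathcal A_n$. Since $c_4\ne0$, we have $e_3\notin\langle e_1,e_2,c\rangle$, so the image of $e_3\otimes U$ has dimension $m-\dim U'$. By (2),
$$m-b\le\sum_n\big(b_n(1,3)+b_n(2,4)-\dim\mathcal A_n\big).$$
Adding the inequality in (3) gives
$$2m\le\sum_n\big(b_n(1,3)+b_n(2,4)\big).$$

Take expectations. By privacy, the conditioning on $(W,T)$ does not affect the law of any $Q_n$. The same bound holds for any five distinct indices. So the average of $\sum_n\mathbb E\,b_n(i,j)$ over all $i\ne j$ is at least $m$. It follows that $\mathbb E\,b\ge m/N$, and (3) gives $H^*\ge(1+1/N)L$. Achievability is [8, Theorem 2]. ∎

## V. The General PIR-PCSI–II Problem

### A. Proof of Theorem 3

Fix $N,K,M$, and let $q$ be a large prime. We take $m=1$; for longer messages, the same queries serve every symbol. Put
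$$\ell\triangleq(N-1)B+1,\qquad\Delta\triangleq\Big\lfloor\frac{q^{1-1/\ell}}{(\log q)^\ell}\Big\rfloor,\qquad J\triangleq\Big\lfloor\frac{q^{1/\ell}}{\log q}\Big\rfloor .$$
Partition the servers into $g$ nonempty groups of size at most $t+1$, and name a leader in each group. Let $V=\mathbb F_q^{t+1}$, with standard basis $\varepsilon_0,\dots,\varepsilon_t$. Write $u\triangleq\varepsilon_t$ and $v(a)\triangleq(1,a,\dots,a^t)$.

**Nonlinear PIR-PCSI–II protocol:** There are five steps. Steps 1–4 describe tentative queries and their use. Step 5, which the user performs before sending anything, handles a rare failure event.

***Step 1:*** The user assigns the integers in $[K+N-1]$, in uniformly random order, to the points $a_k$ $(k\ne W)$ and $a_{W,1},\dots,a_{W,N}$. Let $p(x)=\sum_ip_ix^i\triangleq\prod_{j\in T}(x-a_j)$ and $\theta_0\triangleq c_W$. The user draws $\theta_1,\dots,\theta_N$ and $\beta_k$ $(k\in T)$ independently and uniformly from $\mathbb F_q^\times$, and sets
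$$\beta_k=\frac{c_k}{p(a_k)}\quad(k\in S\setminus\{W\}),\qquad\beta_{W,n}=\frac{\theta_n}{p(a_{W,n})}.$$
Server $n$ is given the pairs $(a_k,\beta_k)_{k\in[K]}$, with $(a_{W,n},\beta_{W,n})$ in position $W$. From its pairs it computes $Z_n\triangleq\sum_k\beta_kX_kv(a_k)\in V$.

Let $V_0$ be the hyperplane with basis $\varepsilon_i-p_iu$, $0\le i<t$. Then $v(a)\in p(a)u+V_0$. Define $w_n\in V_0$ by $u+w_n=v(a_{W,n})/p(a_{W,n})$. We have $Z_n=z_nu+Z_n'$, where
$$z_n=Y+(\theta_n-\theta_0)X_W,\qquad Z_n'=Z'+\theta_nX_Ww_n,\tag{4}$$
and $Z'\in V_0$ does not depend on $n$.

***Step 2:*** For $0\le j\le t$, each server is given a list of $\sigma_j$ *forms* of degree $j$. These are elements of the exterior power $\bigwedge^jV$, written in the standard basis. The list sizes are
$$\sigma_j=(N-1)^j\quad(j<t),\qquad\sigma_t=(g-1)(N-1)^{t-1}.$$
Each form is $\phi=\alpha+u\wedge\gamma$, with a *head* $\alpha\in\bigwedge^jV_0$ and a *tail* $\gamma\in\bigwedge^{j-1}V_0$, chosen as follows.

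- The heads are independent uniform random variables, except that the servers of one group share a single list of heads of degree $t-1$. A server *holds* the heads of its own forms.
- For $j=0$, the tail is zero. For $j\ge1$, the tails at server $n$ run once through the head variables of degree $j-1$ that server $n$ does not hold. There are exactly $\sigma_j$ of these.

***Step 3:*** Server $n$ computes the standard coordinates of $Z_n\wedge\phi$ for each of its forms. Their total number is $\sum_j\sigma_j\binom{t+1}{j+1}=B$. It represents each coordinate by $y\in\{0,\dots,q-1\}$ and returns $\lfloor y/\Delta\rfloor$.

***Step 4:*** To decode, the user relies on the identity
$$Z_n\wedge\phi=Z_n'\wedge\alpha+u\wedge(z_n\alpha-Z_n'\wedge\gamma).$$
A change of basis separates the two parts $Z_n'\wedge\alpha$ and $z_n\alpha-Z_n'\wedge\gamma$. For each form of server $n$, let $n'$ be a server that holds its tail. By (4),
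$$(z_n\alpha-Z_n'\wedge\gamma)+Z_{n'}'\wedge\gamma-Y\alpha=X_W\big[(\theta_n-\theta_0)\alpha+(\theta_{n'}w_{n'}-\theta_nw_n)\wedge\gamma\big].\tag{5}$$
For $j=0$, the terms with $\gamma$ are absent. Next, let $n$ be a server that is not a leader, and let $n'$ be its leader. For each of their shared heads $\alpha$,
$$Z_n'\wedge\alpha-Z_{n'}'\wedge\alpha=X_W\big[(\theta_nw_n-\theta_{n'}w_{n'})\wedge\alpha\big].\tag{6}$$
The bracket in (5) lies in $\bigwedge^jV_0$, and the bracket in (6) lies in the one-dimensional space $\bigwedge^tV_0$. In the bases induced by that of $V_0$, the total number of coordinates of all brackets is
$$N\sum_j\sigma_j\binom tj+(N-g)(N-1)^{t-1}=N^{t+1}-(N-g)(N-1)^t=\ell .$$
Call these coordinates $\mu_1,\dots,\mu_\ell$. The user knows them. Evaluating the left sides of (5) and (6) on the rounded values $\Delta\lfloor y/\Delta\rfloor$ gives an approximation of each $\mu_iX_W$. The user outputs the field element consistent with all these approximations.

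***Step 5:*** Call the user's choices *good* if the $J^\ell$ sums $\sum_ih_i\mu_i$, with integers $0\le h_i<J$, are distinct in $\mathbb F_q$. Let $\tilde Q_n$ be the tentative query of Steps 1 and 2, and define
$$\pi_n^{W,S}(\tau)\triangleq\Pr(\tilde Q_n=\tau,\ \text{good}\mid W,S),\qquad\pi_n(\tau)\triangleq\min_{W,S}\pi_n^{W,S}(\tau).$$
If the choices are good, the user sends $\tilde Q_n$ to server $n$ with probability $\pi_n(\tilde Q_n)/\pi_n^{W,S}(\tilde Q_n)$. In all other cases the user sends a symbol $\perp$, which the server answers with all $K$ messages.

**Example 1.** Let $N=2$ and $T=\{j\}$, so that $g=1$, $B=2$, and $\ell=3$. The only form is a scalar $\alpha$ shared by both servers. Each server returns about one third of the digits of each of
$$y_n=\alpha\sum_k\beta_kX_k,\qquad y_n'=\alpha\sum_k\beta_ka_kX_k,$$
computed from its own pairs. With $d_n=a_{W,n}-a_j$, we have
$$y_n'-a_jy_n-\alpha Y=\alpha(\theta_n-\theta_0)X_W\quad(n=1,2),\qquad y_1-y_2=\alpha\Big(\frac{\theta_1}{d_1}-\frac{\theta_2}{d_2}\Big)X_W .$$
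Since $d_1\ne d_2$, the three multipliers of $X_W$ are linearly independent polynomials. The user learns a third of the digits of three unrelated multiples of $X_W$, which typically determine $X_W$. The download is about four thirds of a message, so the rate tends to $3/4$.

**Lemma 4.** *Fix $W$, $S$, and the points of Step 1. As polynomials in $\theta_0,\dots,\theta_N$ and the coordinates of the heads, $\mu_1,\dots,\mu_\ell$ are linearly independent over $\mathbb F_q$.*

*Proof:* Suppose there is a nontrivial relation. Each $\mu_i$ comes from a bracket with a head $\alpha$. Among the brackets that the relation uses, pick a head $\alpha$ of largest degree. No bracket in use has $\alpha$ as its tail. We collect the terms of the relation that contain coordinates of $\alpha$; they must sum to zero.

If only server $n$ holds $\alpha$, these terms are $(\theta_n-\theta_0)\lambda(\alpha)$ for a nonzero linear functional $\lambda$. This is a contradiction.

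Otherwise, $\alpha$ has degree $t-1$ and is shared by a group $\Gamma$. Identifying $\bigwedge^tV_0$ with $\mathbb F_q$, we get
$$\sum_{n\in\Gamma}\big[(\theta_n-\theta_0)\lambda_n(\alpha)+h_n\theta_n\,w_n\wedge\alpha\big]=0,\qquad\sum_{n\in\Gamma}h_n=0,$$
where the functionals $\lambda_n$ and the scalars $h_n$ are not all zero. The coefficient of $\theta_n$ gives $\lambda_n(\alpha)=-h_nw_n\wedge\alpha$. The coefficient of $\theta_0$ then gives $(\sum_nh_nw_n)\wedge\alpha=0$ for all $\alpha\in\bigwedge^{t-1}V_0$, so $\sum_nh_nw_n=0$.

Hence $\sum_nh_n(u+w_n)=0$. The vectors $u+w_n$, $n\in\Gamma$, are nonzero multiples of at most $t+1$ Vandermonde vectors with distinct points. They are therefore independent. So all $h_n$ and all $\lambda_n$ vanish, which is again a contradiction. ∎

**Lemma 5.** *For all sufficiently large primes $q$, the protocol satisfies recoverability and $(W,S)$-privacy. As $q\to\infty$, its rate is at least $\ell/(NB)-o(1)$.*

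*Proof:* *Recoverability.* If some server receives $\perp$, the user obtains every message. Otherwise, the choices are good.

The change of basis in Step 4 has integer entries bounded independently of $q$. So the user knows each $\mu_iX_W$ modulo $q$ up to an integer error of size at most $\kappa\Delta$, where $\kappa$ does not depend on $q$. Suppose two field elements are consistent with these approximations, and let $x\ne0$ be their difference. Each $\mu_ix$ then has an integer representative of absolute value at most $2\kappa\Delta$.

The $J^\ell$ elements $x\sum_ih_i\mu_i$ with $0\le h_i<J$ are distinct. Each has a representative of absolute value at most $2\kappa\ell J\Delta$. Thus $J^\ell\le4\kappa\ell J\Delta+1$. This fails for large $q$, since $J^\ell\sim q/(\log q)^\ell$ and $J\Delta\sim q/(\log q)^{\ell+1}$.

*Privacy.* Fix $(W,S)$. The points seen by server $n$ form a uniform injection of $[K]$ into $[K+N-1]$. Given all the points, its multipliers are independent and uniform in $\mathbb F_q^\times$, because the nonzero entries of $c$ are.

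The heads and tails of its forms are distinct independent uniform variables, and $\bigwedge^jV=\bigwedge^jV_0\oplus(u\wedge\bigwedge^{j-1}V_0)$. So its forms are independent and uniform, whatever the points and multipliers are. The law $P_n$ of $\tilde Q_n$ therefore does not depend on $(W,S)$.

The actual query equals $\tau\ne\perp$ with probability $\pi_n(\tau)$, which does not depend on $(W,S)$ either. The queries are generated independently of $X$, so $(W,S)$-privacy holds.

*Rate.* If the choices are not good, then $\sum_ih_i\mu_i=0$ for some nonzero integer vector $h$ with all $|h_i|<J$. By Lemma 4, each such sum is a nonzero polynomial of degree two. Its variables are independent and uniform on sets of size at least $q-1$. The Schwartz–Zippel lemma and a union bound give
$$\Pr(\text{not good}\mid W,S)\le\frac{2(2J)^\ell}{q-1}=o(1).$$
Since $\pi_n^{W,S}\le P_n$,
$$\Pr(Q_n=\perp)=\sum_\tau\big(P_n(\tau)-\pi_n(\tau)\big)\le\sum_{W,S}\Pr(\text{not good}\mid W,S)=o(1).$$
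Consequently,
$$H(A_n)\le1+B\log_2\lceil q/\Delta\rceil+\Pr(Q_n=\perp)\,K\log_2q=(B/\ell+o(1))L .$$
Summing over $n$ proves the claim. ∎

Finally, $\ell/(NB)=1-1/N+1/(NB)$. Also $g<N$, so $B<B_0$. This proves Theorem 3. ∎

### B. Proof of Theorem 4

Rescale $(c,Y)$ so that the first nonzero entry of $c$ is $1$. The scale factor is independent of $X$ and of the normalized $(W,S,c)$, so it can be treated as private randomness of the user.

The model lets queries depend on $Y$, so we first check that $(Q_n,c)$ is independent of $X$ given $(W,S)$. Fix a query value $\tau$, and let $f_c(y)=\Pr(Q_n=\tau\mid W,S,c,Y=y)$. By privacy,
$$\Pr(Q_n=\tau\mid X)=\sum_c\Pr(c\mid S)\,f_c(Xc).$$
The right side does not involve the message outside $S$. As $S$ is arbitrary, the left side is constant. For distinct normalized $c$, the variables $Xc$ are pairwise independent, so the variances of the terms add up to zero. Each $f_c$ is therefore constant, as required.

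Let $h_n=H(A_n\mid Q_n)$. Let $\zeta_n(i,j)$ be $H(A_n\mid Q_n,c,Y,X_W)$ conditioned on $W=i$ and $T=\{j\}$, and let $\bar\zeta_n$ be its average over $i\ne j$.

For any $c^1$ and $c^2$ with supports $[K]\setminus\{3\}$ and $[K]\setminus\{4\}$, the pairs $U_1=(Xc^1,X_1)$ and $U_2=(Xc^2,X_2)$ are independent. For a fixed query, this gives $I(A_n;U_1)+I(A_n;U_2)\le H(A_n)$, that is,
$$H(A_n\mid U_1)+H(A_n\mid U_2)\ge H(A_n).$$
Average over $Q_n$, and over the law of $c^i$ given $Q_n$, $W=i$, and $T=\{i+2\}$. By privacy and the independence just shown, $\zeta_n(1,3)+\zeta_n(2,4)\ge h_n$. The same holds for any four distinct indices, so $\bar\zeta_n\ge h_n/2$.

Given $(W,S,c,Y)$, the queries are independent of $X$, and $X_W$ is uniform. By recoverability, for every $n$,
$$H^*=L+H(A\mid Q,W,S,c,Y,X_W)\ge L+\bar\zeta_n\ge L+\frac{h_n}2 .$$
Averaging over $n$ and using $\sum_nh_n\ge H^*$ gives $H^*\ge L+H^*/(2N)$. Hence $C\le1-1/(2N)$. For $N=2$ and $t=1$, Theorem 3 has $B=2$ and gives $C\ge3/4$. ∎

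## VI. Conclusion

We studied how far the multi-server PIR-PCSI–II rate of [8] can be improved. For fixed $K-M$, the gain available to linear protocols vanishes as $M\to\infty$, and there is no gain when $M=K-1$ and $K\ge5$. Nonlinear protocols over large prime fields improve the rate for all $N\ge2$ and $2\le M<K$, by a margin that depends only on $N$ and $K-M$. For $N=2$, $M=K-1$, and $K\ge5$, the linear capacity is $2/3$ and the capacity is $3/4$.

Two questions are not settled here. One is whether $C_{\rm lin}=R_0$ holds exactly for large finite $M$ when $K-M\ge2$. The other is the exact value of $C$ for general parameters.
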